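# WHEN FINITE MODIFICATIONS OF ONE STATIONARY POLICY ARE UNIFORMLY NEARLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

Rolph and Strauch proved, under a uniform second moment bound, that the finite modifications of a fixed policy approach the optimal stationary reward from a given initial state. We consider denumerable total reward problems in which each stationary policy has finite expected gains, and show that a suitably chosen policy has this property without further moment or termination assumptions. If the optimal reward is bounded above and is approached at each state by equalizing policies, the approximation can be made uniform in the initial state. The equalizing condition holds in terminating, discounted, positive and negative problems, and it is necessary when no policy has a recurrent class. We also give a weighted version for unbounded optimal rewards, and weaken the moment condition for rewards which depend on the whole path.

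**1. Introduction.** Call one stationary policy a *finite modification* of another if the two differ at only finitely many states. Rolph and Strauch [8, Theorem 2] studied denumerable problems whose reward is a function of the path up to an almost surely finite stopping time. They fixed the initial state and assumed that the second moment of the reward is bounded over all stationary policies. They concluded that the finite modifications of any default policy come arbitrarily close to the optimal reward. (As in [8], "optimal" will mean optimal among nonrandomized stationary policies.)

We show that much more is true if the default is chosen to suit the problem. For path rewards, only the losses need to be controlled. In terminating problems these may include an additive cost whose expectation is merely finite under each policy (Theorem 1). This contains the theorem of [8]. For total rewards with finite expected gains, no other moment condition and no stopping time is needed (Theorem 2).

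Our main result (Theorem 3) removes the restriction to one initial state in these total reward problems. Suppose that the optimal reward is bounded above and that an equalizing condition holds. Then there is a single policy which, for every $\varepsilon>0$, has a finite modification that is $\varepsilon$-optimal at all states at once. Examples show that the default can no longer be arbitrary and that the equalizing condition cannot be omitted.

The argument of [8] rests on continuity of the reward in the policy. For semicontinuous absorbing models, Piunovskiy and Zhang [7] showed that the corresponding continuity of occupation measures is equivalent to uniform absorption; see also Dufour and Prieto-Rumeau [2]. Our results apply where such continuity fails.

The closest uniform results are those of Ornstein [6] for positive problems, and of van der Wal [10] and Feinberg and Sonin [4] for rewards of both signs. They are surveyed in [3], and Kiefer, Mayr, Shirmohammadi and Totzke [5] extend Ornstein's method to tail objectives. These theorems supply a separate policy for each $\varepsilon$. Theorem 3 supplies policies any two of which differ at only finitely many states. This is a strictly stronger conclusion: it fails in Example 3, where the theorem of [4] applies.

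**2. Results.** States and actions are both numbered $1,2,\dots$, and $S$ is the set of states. The transition probabilities $q(\cdot\mid s,a)$ may sum to less than one, the deficit being the probability of termination. A *policy* is a function from states to actions. Write $\Delta$ for the set of policies and $\Delta(\sigma)$ for the countable set of finite modifications of $\sigma$.

The successive states are $X_0,X_1,\dots$, and all functions of the state are taken to vanish after termination. Let $\tau_m$ be the first time $t\ge0$ with $X_t>m$. For a function $k$ of state and action, put $k_\delta(s)=k(s,\delta(s))$, and define
$$Q_\delta f(s)=E_s^\delta f(X_1),\qquad G_\delta k=\sum_{t\ge0}Q_\delta^tk_\delta,\qquad H_m^\delta f(s)=E_s^\delta[f(X_{\tau_m});\tau_m<\infty].$$
A function $u\ge0$ is *$\delta$-excessive* if $Q_\delta u\le u$. We use three standard facts about functions with values in $[0,\infty]$. The first is the usual comparison argument of negative dynamic programming [9].

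(i) If $u\ge k_\gamma+Q_\gamma u$, then $G_\gamma k\le u$. This applies to $u=\min_j u_j$ if, at each state, $\gamma$ copies a policy $\delta_j$ for which $u=u_j\ge k_{\delta_j}+Q_{\delta_j}u_j$ at that state.

(ii) If $u$ is $\delta$-excessive, then so is $H_m^\delta u$, and $H_m^\delta u\le u$. If $G_\delta k(s)<\infty$, then $Q_\delta^tG_\delta k(s)\to0$ and $H_m^\delta G_\delta k(s)\to0$.

(iii) The expected number of visits to a state is largest when the process starts there. If $G_\delta k(s)<\infty$, then $k_\delta$ vanishes on every recurrent class reachable from $s$.

We begin in the setting of [8]. Fix an initial state $s_1$ and write $P_\delta,E_\delta$ for $P^\delta_{s_1},E^\delta_{s_1}$. Let $B$ be a stopping time which is almost surely finite under every policy, and let $v$ be a real function of the path up to $B$.

Given a cost $k\ge0$, let $K$ be the total cost incurred and let $V=\inf_\delta G_\delta k$. Call $\sigma$ *economical* if $G_\sigma k\le C(1+V)$ on $S$ for some constant $C$.

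THEOREM 1. *Suppose that $v\ge-z-K$, where $z\ge0$ is a function of the path up to $B$ which is uniformly integrable under the laws $P_\delta$. Suppose also that either $k=0$, or $B$ is the time of termination and $E_\delta K<\infty$ for each $\delta$. Then economical policies exist, and each economical $\sigma$ satisfies*
$$\sup_{\delta\in\Delta(\sigma)}E_\delta v=\sup_{\delta\in\Delta}E_\delta v.$$

When $k=0$ every policy is economical, and the choice $z=|v|$ gives Theorem 2 of [8]. That case is a routine use of uniform integrability. The new feature is the term $K$, on which no uniform bound is placed.

PROOF. For each state $j$, choose $\rho_j$ with $G_{\rho_j}k(j)\le V(j)+2^{-j-1}$, and set $u_j=G_{\rho_j}k+1-2^{-j}$. Then $u_i(j)\ge u_j(j)$ for $i>j$. Hence $\min_i u_i$ is attained everywhere and is at most $V+1$. By (i), an economical policy exists. The rest depends on a lemma.

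LEMMA 1. *Let $\sigma$ be economical, and let $\delta$ terminate almost surely from $s_1$, with $E_\delta K<\infty$. Let $S'$ be the set of states which $\delta$ can reach from $s_1$. For each $n\ge s_1$, some $\gamma_n\in\Delta(\sigma)$ agrees with $\delta$ on $S'\cap[1,n]$ and has $E_{\gamma_n}K\le E_\delta K+1/n$.*

PROOF. Take $L>1+\max_{S'\cap[1,n]}G_\delta k$, and put
$$u'=G_\sigma k+L,\qquad u''(s)=E_s^\delta\sum_{t<\tau_m}k_\delta(X_t)+H_m^\delta u'(s).$$
Let $\gamma_n$ copy $\delta$ where $u''<u'$, and $\sigma$ elsewhere. Since $u''=u'$ above $m$, we have $\gamma_n\in\Delta(\sigma)$. By (i), $G_{\gamma_n}k\le u''$.

Now $u'\le CG_\delta k+C+L$, so (ii) and termination give $H_m^\delta u'\to0$ on $S'$. For large $m$, therefore, $u''\le G_\delta k+1/n<u'$ on $S'\cap[1,n]$. □

Fix $\delta$. If $k=0$, let $\gamma_n$ copy $\delta$ on $[1,n]$ and $\sigma$ elsewhere. Otherwise take $\gamma_n$ from the lemma. Let $\Omega_n$ be the event that the path up to $B$ stays in $[1,n]$. The two policies give the same probability to each path in $\Omega_n$, and $P_\delta(\Omega_n)\to1$. Consequently $E_{\gamma_n}[z;\Omega_n^c]\to0$, and
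$$E_{\gamma_n}[K;\Omega_n^c]\le E_\delta[K;\Omega_n^c]+1/n\to0.\tag{1}$$
It follows that $\liminf E_{\gamma_n}v\ge\lim E_\delta[v;\Omega_n]=E_\delta v$. □

For the rest of this section there is no stopping time $B$, and the initial state varies. A real reward $r(s,a)$ is earned at each step. We assume that each policy has *finite expected gains*:
$$G_\delta r^+(s)<\infty\qquad\text{for each }\delta\text{ and }s.\tag{2}$$
Put $J_\delta=G_\delta r^+-G_\delta r^-$ and $U=\sup_\delta J_\delta$.

THEOREM 2. *Under (2), there are a policy $\sigma$ and policies $\sigma_n\in\Delta(\sigma)$ such that $J_{\sigma_n}(s)\uparrow U(s)$ for every $s$.*

PROOF. We first show that a single change from one policy to another can be replaced by a finite modification.

LEMMA 2. *Let $\delta,\sigma\in\Delta$, and let $\tau$ be the first time the process is at a state outside a finite set $F$. Put*
$$g(s)=E_s^\delta\sum_{t<\tau}r_\delta(X_t)+E_s^\delta[J_\sigma(X_\tau);\tau<\infty].$$
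*Then some policy $\gamma$, equal to $\sigma$ off $F$, has $J_\gamma\ge\max(g,J_\sigma)$.*

PROOF. Let $\gamma_0$ copy $\delta$ on $F$ and $\sigma$ elsewhere. Then $G_\sigma r^+\le G_{\gamma_0}r^++\max_FG_\sigma r^+$. By (2) for $\gamma_0$, the function $g$ is well defined and less than $+\infty$.

Let $D=\{g>J_\sigma\}$, a subset of $F$. Let $\gamma$ copy $\delta$ on $D$ and $\sigma$ elsewhere. Under $\gamma$, let $T$ be the first time $t\ge1$ with $X_t\in D$. For $s,x\in D$, let $\hat r(s)$ be the expected reward before $T$, and let $\hat q(s,x)=P_s^\gamma(T<\infty,X_T=x)$. For $s\in D$,
$$\begin{aligned}g(s)&\le r_\delta(s)+Q_\delta\max(g,J_\sigma)(s)\\&=\hat r(s)+\hat qg(s)-E_s^\gamma[(g-J_\sigma)(X_T);1<T<\infty].\end{aligned}\tag{3}$$

Consider a recurrent class of the finite matrix $\hat q$. By (2), $\hat r\le0$ on it. Averaging (3) against its stationary distribution shows that $\hat r=0$, and $T=1$ almost surely, throughout the class. The class is therefore closed under $\delta$ and carries no reward, so $g=0$ on it. It follows that $\hat q^ng\to0$ on $D$.

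Iterating $g\le\hat r+\hat qg$ now gives $g\le J_\gamma$ on $D$. From any other state, $\gamma$ and $\sigma$ agree until $D$ is reached, so $J_\gamma\ge J_\sigma\ge g$ there. □

Choose policies $\delta_1,\delta_2,\dots$ with $\sup_jJ_{\delta_j}=U$. Let $Z$ be the set of states at which $G_\delta r^-=0$ for some $\delta$. Each state of $Z$ has an action with $r\ge0$ which leads only into $Z$ or to termination. A policy $\delta_0$ using these actions has $G_{\delta_0}r^-=0$ on $Z$.

If $s$ is transient under $\delta_j$, let $N_j(s)$ be the expected number of visits to $s$ starting from $s$. Otherwise let $N_j(s)=1$. Set $w=0$ on $Z$, and $w(s)=2^{-s}/\max_{1\le j\le s}N_j(s)$ off $Z$. For $j\ge0$ put
$$u_j=G_{\delta_j}(r^-+jw).$$
If $J_{\delta_j}(x)>-\infty$, then by (iii) every state outside $Z$ which $\delta_j$ can reach from $x$ is transient, and $u_j(x)<\infty$.

The minimum of the $u_j$ is attained everywhere, since $u_0=0$ on $Z$ and $u_j\ge jw\to\infty$ off $Z$. By (i), some policy $\sigma$ satisfies $J_\sigma\ge-u_j$ for all $j$.

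List the pairs $(j,s)$ with $J_{\delta_j}(s)>-\infty$, each infinitely often, and set $\sigma_0=\sigma$. For the $n$th pair, apply Lemma 2 to $\delta_j$, $\sigma_{n-1}$ and $F=[1,m]$. The resulting policy $\sigma_n$ has $J_{\sigma_n}\ge J_{\sigma_{n-1}}\ge J_\sigma$ and
$$J_{\sigma_n}(s)\ge E_s^{\delta_j}\sum_{t<\tau_m}r_{\delta_j}(X_t)-H_m^{\delta_j}u_j(s).$$
By (ii), we can choose $m$ so that the right side exceeds $J_{\delta_j}(s)-1/n$. □

The next inequality is part of the optimality equation of Feinberg and Sonin [4]. We include a proof under our hypotheses.

COROLLARY 1. *If $U<\infty$ everywhere and $J_\delta(s)>-\infty$, then $U(s)\ge r_\delta(s)+Q_\delta U(s)$.*

PROOF. Let $p=q(s\mid s,\delta(s))$. If $p=1$, then $r_\delta(s)=0$ and the claim is trivial. Otherwise take $\delta_1=\delta$ in the preceding proof. Lemma 2 with $F=\{s\}$ gives
$$(1-p)U(s)\ge r_\delta(s)+\sum_{x\ne s}q(x\mid s,\delta(s))J_{\sigma_n}(x).$$
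Since $J_{\sigma_n}\ge-u_1$ and $Q_\delta u_1(s)<\infty$, monotone convergence applies. □

Adapting a term of Dubins and Savage [1], call $\delta$ *equalizing at $s$* if $Q_\delta^tU^+(s)\to0$. Our condition is the following.

(E) For each state $s$ and each real $b<U(s)$, some policy $\delta$ is equalizing at $s$ and has $J_\delta(s)>b$.

The policy in (E) may depend on both $s$ and $b$. An *idle class* is a recurrent class of some policy on which that policy's rewards vanish. If $U<\infty$, Corollary 1 shows that $U$ is nonnegative and excessive on an idle class, and hence constant there. We can now state the main result.

THEOREM 3. *Assume (2). Let $\ell:S\to(0,\infty)$ be excessive for every policy, with $U\le\ell$. If (E) holds, there is a policy $\sigma$ such that*
$$\text{for every }\varepsilon>0,\text{ some }\delta\in\Delta(\sigma)\text{ has }J_\delta\ge U-\varepsilon\ell\text{ on all of }S.\tag{4}$$
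*Conversely, if $U=0$ on every idle class, then the existence of such a $\sigma$ implies (E).*

If $U$ is bounded above, $\ell$ may be taken constant. If $R=\sup_\delta G_\delta r^+$ is finite, then $\ell=1+R$ will serve, by Corollary 1 applied to $r^+$.

PROOF OF THEOREM 3. As in [6], we build policies from layers of increasing accuracy. Here each layer is confined to a finite set, so that discarding the first few layers changes only finitely many actions.

We make two reductions. First apply Doob's transformation, replacing $q(x\mid s,a)$ by $q(x\mid s,a)\ell(x)/\ell(s)$ and $r(s,a)$ by $r(s,a)/\ell(s)$. This divides $G_\delta r^\pm$, $U$ and $Q_\delta^tU^+$ by $\ell$, and preserves idle classes. So we may take $\ell=1$.

Second, let $Y$ be the union of the idle classes on which $U=0$. At each state of $Y$, fix an action with reward zero which keeps the process in $Y$. Let $\delta^*$ be $\delta$ with these actions substituted on $Y$. Then $J_{\delta^*}\ge J_\delta$, and $J_{\delta^*}$ is the reward of $\delta$ in the problem where all actions on $Y$ terminate with reward zero. That problem has the same $U$ and inherits (2) and (E). Moreover, $\delta\in\Delta(\sigma)$ implies $\delta^*\in\Delta(\sigma^*)$. In proving (4), we may therefore suppose that $U>0$ on every idle class.

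Let $S_0=\{U>-\infty\}$, which we may suppose nonempty. If $a=\delta(s)$ for some $\delta$ with $J_\delta(s)>-\infty$, put
$$c(s,a)=U(s)-r(s,a)-\sum_xq(x\mid s,a)U(x).$$
This is finite, and it is nonnegative by Corollary 1. For all other pairs put $c(s,a)=\infty$.

A *certificate* is a triple $(\delta,u,w)$, with $u:S\to(0,\infty]$ and $w:S\to(0,\infty)$, such that

(a) $u\ge c_\delta+w+Q_\delta u$;

(b) $H_m^\delta u(x)\to0$ whenever $u(x)<\infty$;

(c) the set $\{x:u(x)\le1,\ U(x)>\lambda\}$ is finite for each $\lambda>0$.

The small running cost $w$ forces transience, a device also used in [5, Lemma 6].

LEMMA 3. *For each $s\in S_0$ and $\eta>0$, there is a certificate with $u(s)<\eta$.*

PROOF. Take $\delta$ equalizing at $s$ with $J_\delta(s)>U(s)-\eta/3$, and let $S'$ be the set of states it can reach from $s$. At every state of $S'$, $J_\delta$ is finite and $\delta$ is equalizing. A recurrent class in $S'$ would be idle, so $U$ would be a positive constant on it and $\delta$ would not be equalizing there. Thus every state of $S'$ is transient. By (iii), we can choose $w>0$ with $G_\delta w\le\eta/3$ on $S'$.

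On $S'$ we have $U-J_\delta=c_\delta+Q_\delta(U-J_\delta)$, and hence $G_\delta c\le U-J_\delta$. So $y=G_\delta(c+r^+)$ is finite on $S'$. Iterating $U=r_\delta+c_\delta+Q_\delta U$ and using the equalizing property gives $U^+\le y$ on $S'$.

By (ii), there are $n_1<n_2<\cdots$ such that $W=\sum_iH_{n_i}^\delta y$ has $W(s)<\eta/3$. The function $W$ is $\delta$-excessive, hence finite on $S'$. Put $u=G_\delta(c+w)+W$ on $S'$ and $u=\infty$ elsewhere. Then $u(s)<\eta$, and (a) holds.

Since $H_m^\delta H_{n_i}^\delta y\le\min(H_{n_i}^\delta y,H_m^\delta y)$, dominated convergence and (ii) give (b). Finally, $u(x)\ge U^+(x)\,\#\{i:n_i<x\}$, which gives (c). □

We now choose increasing finite families $\mathcal C_n$ of certificates, increasing finite sets $\Gamma_n\subset S_0$, and decreasing numbers $\eta_n>0$. Start with $\mathcal C_0$ and $\Gamma_0$ empty. At stage $n\ge1$, let
$$D_n=\{x:U(x)>1/n,\text{ and }u(x)\le1\text{ for some member of }\mathcal C_{n-1}\}.$$
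This set is finite by (c). Choose $\eta_n\le1/n$, and then a nonempty $\Gamma_n$ containing $D_n$ and $S_0\cap[1,n]$, so that
$$\eta_n\le w(x)/n,\qquad q(S_0\setminus\Gamma_n\mid x,\delta(x))\le\eta_n\tag{5}$$
for all $x\in D_n$ and $(\delta,u,w)\in\mathcal C_{n-1}$. By Lemma 3, we can then choose $\mathcal C_n$ so that, for each $x\in\Gamma_n$, some member has $u(x)\le2^{-n-1}\eta_n$.

With all these fixed, choose $M_n\ge1$ so that $M_nu\ge2^{-n}$ on $\Gamma_{n+1}$ for every member of $\mathcal C_{n+1}$. By (b), choose $m_i$ so that
$$M_1\cdots M_i\,H_{m_i}^\delta u(x)\le2^{-i-2}\eta_i$$
whenever $(\delta,u,w)\in\mathcal C_i$, $x\in\Gamma_i$ and $u(x)<\infty$. Define, for the members of $\mathcal C_n$,
$$u^{(n)}=u+\sum_{i\ge n}M_n\cdots M_i\,H_{m_i}^\delta u,\qquad e_n=\min_{\mathcal C_n}u^{(n)}.$$
At each $x$, select a minimizing member, and denote its values $\delta(x)$ and $w(x)$ by $\rho_n(x)$ and $w_n(x)$. By (ii), $u^{(n)}$ still satisfies (a). Hence
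$$e_n\ge c_{\rho_n}+w_n+Q_{\rho_n}e_n.\tag{6}$$

Let $\phi_n(y)=\min(M_ny,\ y+2^{-n})$. This function is strictly increasing on $[0,\infty]$, and $\phi_n(y)\ge y$. Our choices give
$$e_n\le2^{-n}\eta_n\text{ on }\Gamma_n,\qquad\phi_n(e_{n+1})\ge2^{-n}\text{ on }\Gamma_{n+1}.\tag{7}$$
Above $m_n$ we have $H_{m_n}^\delta u=u$, and so $u^{(n)}=u+M_nu^{(n+1)}$. Therefore
$$e_n(x)>\phi_n(e_{n+1}(x))\qquad\text{if }x>m_n\text{ and }e_n(x)<\infty.\tag{8}$$

For $n\ge j\ge1$, put
$$f_{j,n}=(\phi_j\circ\cdots\circ\phi_{n-1})(e_n),\qquad f_j=\inf_{n\ge j}f_{j,n},$$
where $f_{j,j}=e_j$. Inequality (6) remains true with $f_{j,n}$ in place of $e_n$. Indeed, it is preserved by multiplying by a constant at least one, by adding a positive constant, and by taking minima.

Suppose that $n\ge j$, $x\in\Gamma_{n+1}$ and $e_n(x)\le2^{-n}$. Then (7) gives $e_i(x)\le\phi_i(e_{i+1}(x))$ for all $i\ge n$, so
$$f_{j,n}(x)\le f_{j,n+1}(x)\le\cdots.\tag{9}$$
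Each $x\in S_0$ meets these conditions for large $n$. Thus the infimum $f_j(x)$ is attained, and $f_j(x)\le2^{-j}+\cdots+2^{-n}<2^{1-j}$. Let $\nu_j(x)$ be the least minimizing index, and define
$$\sigma_j(x)=\rho_{\nu_j(x)}(x),\qquad\bar w_j(x)=w_{\nu_j(x)}(x).$$
Off $S_0$, where $f_j=\infty$, let $\sigma_j$ use action 1. On $S_0$ we have $f_j\ge c_{\sigma_j}+\bar w_j+Q_{\sigma_j}f_j$. So $\sigma_j$ never moves from $S_0$ to a state outside it, and
$$G_{\sigma_j}(c+\bar w_j)\le f_j<2^{1-j}\le1\qquad\text{on }S_0.\tag{10}$$

If $x\in S_0$ and $x>m_j$, then (8) shows that $j$ is not a minimizing index. For $n>j$ we have $f_{j,n}=\phi_j(f_{j+1,n})$, and $\phi_j$ is strictly increasing. Hence $\nu_j(x)=\nu_{j+1}(x)$. It follows that every $\sigma_j$ lies in $\Delta(\sigma_1)$.

It remains to estimate $J_{\sigma_j}$. Fix $j$ and $s\in S_0$, and run $\sigma_j$ from $s$. We first show that
$$\liminf_{t\to\infty}U^+(X_t)=0\quad\text{almost surely}.\tag{11}$$
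Take $n\ge j$ with $s\in\Gamma_n$, and put $p=\min(1,2^ne_n)$. By (7), $p\le\eta_n$ on $\Gamma_n$. Let $T$ be the first time at which $p(X_t)=1$ or $U(X_t)\le1/n$; the second alternative includes termination.

Any state $x$ visited before $T$ has $e_n(x)<2^{-n}$ and lies in $D_{n+1}\subset\Gamma_{n+1}$. This set is finite and $\bar w_j>0$, so (10) gives $T<\infty$ almost surely. By (9), such a state has $\nu_j(x)\le n$, and there are two cases.

- If $\nu_j(x)=n$, then (6) gives $Q_{\sigma_j}p(x)\le p(x)$.
- If $\nu_j(x)=i<n$, the certificate selected at $x$ belongs to $\mathcal C_{n-1}$ and has $u(x)\le e_i(x)\le f_j(x)\le1$. Hence $x\in D_n$, and (5) gives $Q_{\sigma_j}p(x)\le2\eta_n\le2\bar w_j(x)/n$.

Optional stopping and (10) now yield
$$Ep(X_T)\le p(s)+\frac2nG_{\sigma_j}\bar w_j(s)\le\frac3n.$$
On the event that $U(X_t)>1/n$ for all $t$, we have $p(X_T)=1$. So this event has probability at most $3/n$. These events increase with $n$, and hence all have probability zero. Thus $\inf_tU^+(X_t)=0$ almost surely from every state of $S_0$, and the Markov property gives (11).

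Let $\theta_i$ be the first time $t\ge i$ with $U^+(X_t)\le1/i$. It is almost surely finite by (11). The identity $U=r_{\sigma_j}+c_{\sigma_j}+Q_{\sigma_j}U$ holds on $S_0$, and the positive parts of all its terms are integrable along the process. Iterating it up to time $\theta_i\wedge N$ gives
$$U(s)\le E\sum_{t<\theta_i\wedge N}r_{\sigma_j}(X_t)+G_{\sigma_j}c(s)+EU^+(X_{\theta_i\wedge N}).$$
Let $N\to\infty$ and then $i\to\infty$, using $U^+\le1$ and monotone convergence for $r^+$ and $r^-$. By (10), we obtain $J_{\sigma_j}(s)\ge U(s)-2^{1-j}$. This proves (4) with $\sigma=\sigma_1$.

For the converse we use only the reduction to $\ell=1$. Let $\delta,\gamma\in\Delta(\sigma)$ satisfy $J_\delta\ge U-\varepsilon$ and $J_\gamma\ge U-\varepsilon'$. Neither policy moves from $S_0$ to a state outside it, and $J_\gamma-J_\delta\le\varepsilon$ on $S_0$. A state of $S_0$ which is recurrent under $\delta$ lies in an idle class, so $J_\gamma\le U=0=J_\delta$ there.

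Let $D$ be the finite set of states which are transient under $\delta$ and at which the two policies differ. Stopping at the first state where they differ gives
$$U^+\le G_\delta(r^++\varepsilon1_D)+\varepsilon'\qquad\text{on }S_0.$$
By (ii), $\limsup_tQ_\delta^tU^+\le\varepsilon'$ on $S_0$. Since $\varepsilon'$ is arbitrary, $\delta$ is equalizing at every state of $S_0$. Since $\varepsilon$ is arbitrary, (E) follows. □

COROLLARY 2. *Assume (2), and let $\ell$ be as in Theorem 3. If every policy terminates almost surely from every state, then (E) holds, and some policy $\sigma$ satisfies (4).*

PROOF. If $U$ is bounded above, every policy is equalizing. For the general case, let $F$ be a finite set on which a policy $\delta$ has $J_\delta>-\infty$. Let $U_F$ be the optimal reward in the problem where only $\delta$'s actions are available on $F$. We claim that $U\le U_F+L$ for a constant $L$.

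Take a positive $L$ exceeding $G_\delta r^-+U^+$ on $F$. Given any $\rho$, apply (i) to $G_\delta r^-$ and $G_\rho r^-+L$. The resulting policy $\gamma$ agrees with $\delta$ on $F$. Wherever $J_\rho$ is finite, $J_\rho-J_\gamma$ is at most $L$ on $F$ and at most $L+G_\rho r^+$ elsewhere. Lemma 2, applied to $\rho$, $\gamma$ and $[1,m]\setminus F$, therefore gives
$$U_F\ge J_\rho-L-H_m^\rho G_\rho r^+.$$
Letting $m\to\infty$ proves the claim.

Now fix $s$ and $b<U(s)$. Start with $F_0=\emptyset$, $m_0=s$ and a policy $\delta_0$ with $J_{\delta_0}(s)>b$. Given $\delta_{i-1}$ and $F=F_{i-1}$, choose $\delta_i$ equal to $\delta_{i-1}$ on $F$, with $J_{\delta_i}(s)>\max(b,U_F(s)-1/i)$. On the states which $\delta_i$ can reach from $s$,
$$U^+\le(U_F-J_{\delta_i})+G_{\delta_i}r^++L,$$
and the first term is $\delta_i$-excessive by Corollary 1. By (ii) and termination, we can choose $m_i>m_{i-1}$ so that $H_{m_i}^{\delta_i}U^+(s)<1/i$ and the expected reward before $\tau_{m_i}$ exceeds $b$. Let $F_i$ be the set of states which $\delta_i$ can visit from $s$ before $\tau_{m_i}$.

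The sets $F_i$ increase, so some policy $\delta$ agrees with each $\delta_i$ on $F_i$. It has $J_\delta(s)\ge b$ and $H_{m_i}^\delta U^+(s)\to0$. On the states it can reach, the function $y=U+G_\delta r^-=(U-J_\delta)+G_\delta r^+$ is finite, $\delta$-excessive and at least $U^+$. Also $H_{m_i}^\delta y(s)\to0$. Finally,
$$Q_\delta^ty(s)\le H_{m_i}^\delta y(s)+\Big(\max_{F_i}y\Big)\,Q_\delta^t1(s).$$
Letting $t\to\infty$ and then $i\to\infty$ shows that $\delta$ is equalizing at $s$. □

The first example shows that a bounded first moment does not permit an arbitrary default. It is a variant of [7, Example 2].

EXAMPLE 1. At state $i$, action 1 costs $2^i$ and terminates. Every other action is free, and either moves to $i+1$ or terminates, with probability $\frac12$ each. From state 1, a policy earns $-2$ if it uses action 1 anywhere, and $0$ otherwise. The set used in [8], whose policies choose action 1 at all but finitely many states, thus falls short by 2.

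The second shows that, for general path rewards, a bounded first moment need not permit any default.

EXAMPLE 2. Start at state 1. Every action at $i$ moves to $i+1$ or terminates, with probability $\frac12$ each. Let $v=-1/a$ if all actions on the path equal $a$, and let $v=-2^i$ if the first change of action occurs at state $i$. Then $E_\delta|v|\le3$ for every $\delta$. The constant policy $a$ earns $-1/a$, while every nonconstant policy earns at most $-2$. Each $\Delta(\sigma)$ contains at most one constant policy, so none approaches the optimal reward $0$.

The third shows that (E) cannot be omitted from Theorem 3, even if $r$ and $U$ are bounded.

EXAMPLE 3. The states are a root and the pairs $(n,i)$ with $n\ge2$ and $i\ge1$. At the root, choose $n$, pay $1/n$, and move to $(n,1)$. At $(n,i)$, either advance without reward to $(n,i+1)$, or collect $1/n^2$. After collecting, the process terminates with probability $1/n$ and otherwise returns to the root. Expected gains never exceed $\frac12$, so we may take $\ell=1$.

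From the root, a policy choosing $n$ earns $-1/n$ if it never collects on the $n$th ray. Otherwise it earns $-1+1/n\le-\frac12$. Hence $U=0$ at the root and $U(n,i)=1/n^2$.

A policy whose error is everywhere less than $1/n^2$ must collect at infinitely many states of the $n$th ray. If (4) held, $\sigma$ would therefore do so on every ray. Every member of $\Delta(\sigma)$ would then earn at most $-\frac12$ from the root, contradicting (4).

**3. Applications.** We describe what the theorems give in the standard models.

a. *Terminating and discounted problems.* Assume (2), and suppose that every policy terminates almost surely from every state. Discounting by $\beta<1$ is a special case, obtained by multiplying $q$ by $\beta$. Corollary 2 gives one policy whose finite modifications come uniformly within $\varepsilon$ of $U$ if $U$ is bounded above. If instead $R=\sup_\delta G_\delta r^+$ is finite, it gives one whose finite modifications come within $\varepsilon(1+R)$. No moment of the losses or of the duration is required.

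b. *Negative and positive problems.* If $r\le0$, then (2) and (E) are automatic. Thus (4) holds with $\ell=1$ in every denumerable negative problem.

Now let $r\ge0$ and $U<\infty$. Corollary 1 shows that $U$ is excessive and also bounds the reward of nonstationary policies. In this situation Ornstein's theorem ([6]; see also [10]) states that, for each $\varepsilon\in(0,1)$, some stationary $\delta$ has $J_\delta\ge(1-\varepsilon)U$ at every state. By (ii), such a policy is equalizing. Treat entry into the closed set $\{U=0\}$ as termination, and apply Theorem 3 on the remaining states with $\ell=U$. We conclude that Ornstein's policies, for all $\varepsilon$, can be chosen among the finite modifications of a single policy.

c. *Average reward problems.* Here (2) is not assumed. Start at state 1, and call a policy *stable* if the sum of $k=1+|r|$ up to the first return to state 1 has finite expectation. The average reward of a stable policy is its expected reward per cycle divided by its expected cycle length.

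Regard the return to state 1 as termination, and take $\sigma$ economical for $k$. For each stable $\delta$, the policies $\gamma_n$ of Lemma 1 are stable. By (1), their expected cycle rewards and lengths converge to those of $\delta$. Hence the stable members of $\Delta(\sigma)$ have the same optimal average reward as the set of all stable policies. No uniform recurrence condition is needed, and the other policies need not be recurrent at all.

## REFERENCES

[1] Dubins, L. E. and Savage, L. J. (1965). *How to Gamble if You Must.* McGraw-Hill, New York.

[2] Dufour, F. and Prieto-Rumeau, T. (2023). Absorbing Markov decision processes. arXiv:2309.07059.

[3] Feinberg, E. A. (2002). Total reward criteria. Chapter 6 of *Handbook of Markov Decision Processes* (E. A. Feinberg and A. Shwartz, eds.). Kluwer, Boston.

[4] Feinberg, E. A. and Sonin, I. M. (1983). Stationary and Markov policies in countable state dynamic programming. *Lecture Notes in Math.* **1021** 111–129.

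[5] Kiefer, S., Mayr, R., Shirmohammadi, M. and Totzke, P. (2021). Transience in countable MDPs. *Proc. CONCUR 2021.* arXiv:2012.13739.

[6] Ornstein, D. (1969). On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* **20** 563–569.

[7] Piunovskiy, A. and Zhang, Y. (2023). On the continuity of the projection mapping from strategic measures to occupation measures in absorbing Markov decision processes. arXiv:2311.14043.

[8] Rolph, J. E. and Strauch, R. E. (1972). A countable policy set for sequential decision problems. *Ann. Math. Statist.* **43** 2078–2082.

[9] Strauch, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.

[10] van der Wal, J. (1984). On stationary strategies in countable state total reward Markov decision processes. *Math. Oper. Res.* **9** 290–300.
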